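\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\indi}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\ep}{\mathbb{P}_n}
\newcommand{\argmin}{\operatorname*{argmin}}

\title{Hoeffding-Type and Bernstein-Type Inequalities under\\
History-Dependent Right Censoring in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the mean of a bounded function of a survival history when censoring depends, in continuous time, on the covariate path observed so far. The conditional survival curve of the censoring time is assumed to lie in a known class and to be at least $\gamma>0$. The law of the history is unrestricted, and hazards need not exist. We construct an estimator that satisfies Hoeffding-type and Bernstein-type inequalities in which the complexity of the class enters only the $1/n$ term. For a class of $N$ curves, the error is of order $(n\gamma)^{-1/2}+(\log N)/(n\gamma)$. For a class with sup-norm entropy $O(\eps^{-p})$, the rate is $n^{-1/2}$ if $p<2$ and $n^{-1/(2p-2)}$ if $p>2$. The latter rate is minimax for the worst such class, and is slower than the rate $n^{-1/p}$ available when censoring occurs at finitely many fixed times. Misspecifying the curve by $\rho$ costs $\sqrt\rho$, and this can be unavoidable even for a class of two curves. The estimator is explicit but not computationally efficient. We apply it to empirical risk minimization.
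\end{abstract}

\section{Introduction}\label{sec:intro}

Finite-sample guarantees for learning algorithms rest on concentration inequalities for an estimator of the risk. For right-censored data, \citet{Goldberg19} proved such inequalities for the inverse probability of censoring weighted (IPCW) estimator with Kaplan--Meier weights. They require the censoring time to be independent of the failure time and of all covariates. He proposed replacing this requirement by a model for the censoring.

This matters because patients often leave a study in response to what has happened to them during it. Censoring then depends on markers that evolve in time \citep{RR92}. Some model is needed, since otherwise no estimator is uniformly consistent \citep{RR97}. Hoeffding's inequality, however, assumes nothing about the law of a bounded variable. Its proper analogue should therefore model the censoring alone, and leave the joint law of the markers and the failure time free.

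The usual approaches do not give this. Plug-in bounds contain the error of the estimated censoring curve at first order \citep{GK17}. The kernel method of \citet{ACP22} treats baseline covariates and assumes smoothness of the law of the observations. Analyses of doubly robust estimators with flexible nuisance models need the outcome model to converge at a suitable rate as well \citep{Rytgaard22,Westling24}.

The closest results concern a single time point. \citet{WS24} estimate a treatment effect at the root-$n$ rate from a sparse logistic propensity model, with an arbitrary outcome regression. \citet{Gu26} treat the partial linear model and related functionals when only the outcome regression is modelled, by a general class. Their rate is $n^{-1/2}$, plus the approximation error of the class, plus its squared critical radius. In continuous time there are infinitely many occasions for censoring, and the covariates are themselves censored. Moreover, a small class of censoring curves may have a very large class of hazards, or no hazards at all.

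We prove Hoeffding-type and Bernstein-type inequalities in this setting. They hold for bounded functions, under positivity, for every model whose censoring \emph{curves} are totally bounded in sup norm. The constants are universal, and the complexity of the model appears only in the $1/n$ term. We also find the worst-case minimax rate for entropy $O(\eps^{-p})$, for every $p\ne2$. For $p>2$ it is $n^{-1/(2p-2)}$, an exponent that does not arise with a fixed number of censoring times. The reason is that an approximation error $\rho$ now costs $\sqrt\rho$ rather than $\rho$. To our knowledge, the inequalities, this exponent and the square-root effect are new.

Our estimator has the augmented form of \citet{RR92}, with both nuisance processes produced by defensive forecasting \citep{Vovk05,PR25}. Predictions that are unbiased against a class of weights were used for reweighting by \citet{Kim22}. Online learning was combined with known weights by \citet{LM24}, and \citet{NR26} give second-order guarantees for defensive forecasts. We also use the product update of \citet{CMS07}, chaining of experts \citep{GG15}, pathwise Doob inequalities in the spirit of \citet{Acciaio13}, and truncated variation \citep{LM13}.

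Section~\ref{sec:est} introduces the estimator and its linear approximation. Section~\ref{sec:ineq} contains the inequalities and the lower bounds. Section~\ref{sec:erm} treats risk minimization, and Section~\ref{sec:end} lists limitations. The Appendix completes the construction and contains the proofs.

\section{An Augmented Inverse Probability Weighting Estimator}\label{sec:est}

Let $X=\{X(t):0\le t\le\tau\}$ be the history of a subject. It belongs to a given set $\mathcal X$ of c\`adl\`ag paths in a Polish space, and records the failure indicator $\indi{T\le t}$ and any baseline or time-dependent covariates. Let $\mathcal A_t=\sigma(X(u):u\le t)$, and let $C\in[0,\infty]$ be the censoring time. For $n$ i.i.d.\ subjects we observe $C\wedge\tau$ and the path of $X$ on $[0,C\wedge\tau]$. Write $\delta=\indi{C\ge\tau}$. Ordinary survival data are obtained by stopping $X$ at $T$ and setting $C=\infty$ when the failure is observed. The target is $\mu(f)=E f(X)$, where $f$ is measurable and $\|f\|_\infty\le M$.

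Let $\Gamma(t)=P(C>t\mid X)$ for $0\le t<\tau$, and $\Gamma(0-)=1$. A \emph{censoring curve} is an $\mathcal A_t$-adapted process $G(t)=G(t,X)$ on $[0,\tau)$ with right-continuous nonincreasing paths in $(0,1]$. The distance between two curves is
\[
d(G,G')=\sup_{t<\tau,\;x\in\mathcal X}\,|\log G(t,x)-\log G'(t,x)|.
\]
Our assumptions are the following.
\begin{enumerate}
\item[(A1)] $\G$ is a known class of censoring curves. For each $u>0$, the least number $\N(u)$ of closed $d$-balls of radius $u$, centered in $\G$, that cover $\G$ is finite.
\item[(A2)] For a known $\gamma>0$, we have $\Gamma\ge\gamma$ almost surely, and $G\ge\gamma$ for all $G\in\G$.
\item[(A3)] For a known $\rho\in[0,1]$, some $G\in\G$ satisfies $\sup_{t<\tau}|\log\Gamma(t)-\log G(t)|\le\rho$ almost surely.
\end{enumerate}
The main case is $\rho=0$: censoring depends only on the past, and the model is correct. When $\rho>0$, the model may be wrong and censoring may depend on the unobserved future. Nothing is assumed about the law of $X$, and ties are allowed.

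The complexity of the model is measured by
\begin{equation}\label{eq:D}
\D=1+\inf_{0<\alpha\le\eps\le1}\Big\{n\eps^2+\log\N(\eps)+\sqrt n\int_\alpha^\eps\sqrt{\log\N(u)}\,du+n\sqrt\alpha\Big\}.
\end{equation}
For a finite model, $\D\le1+\log|\G|$.

We next describe the benchmark. Let $m^*(t)$ be the right-continuous version of $E[f(X)\mid\mathcal A_{t+}]$, and let $W(t)=\indi{C>t}/\Gamma(t)$, with $W(0-)=1$. Given $X$, the process $W$ is a martingale with $E[W(t)^2\mid X]=1/\Gamma(t)$. Hence
\[
\psi_f=\frac{\delta f(X)}{\Gamma(\tau-)}-\int_{[0,\tau)}m^*\,dW=f(X)+\int_{[0,\tau)}\{f(X)-m^*\}\,dW
\]
has mean $\mu(f)$ and variance
\begin{equation}\label{eq:sigma}
\sigma_f^2=\operatorname{Var}f(X)+E\int_{[0,\tau)}\{f(X)-m^*\}^2\,d(1/\Gamma).
\end{equation}
When $\rho=0$ and the filtration is right-continuous up to null sets, $\psi_f-\mu(f)$ is the usual efficient influence function \citep{RR92,vdLR03}. Computing it requires both $\Gamma$ and the law of $X$.

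The user may supply a guess $b$ for $m^*$. This is an adapted right-continuous step process with finitely many jumps on each path and $|b|\le M$. It is fixed or fitted on independent data, and $b=0$ is allowed. Put
\[
\beta^2=E\sup_{t<\tau}\{b(t)-m^*(t)\}^2 .
\]

The estimator visits the subjects in order. For each subject it uses a grid of stopping times $0=t_0<\dots<t_K=\tau$ and the indicators $R_k=\indi{C\ge t_k}$. At time $t_{k-1}$ it issues a forecast $q_k$ of $R_k$ and a forecast $m_{k-1}$ of $f(X)$. With $m_K=f(X)$ and $\hat G_k=\max(\gamma,q_1\cdots q_k)$, define
\begin{equation}\label{eq:est}
\hat\mu_n(f)=\ep\Big[m_0+\sum_{k=1}^K\frac{R_k}{\hat G_k}(m_k-m_{k-1})\Big],
\end{equation}
where $\ep$ averages over subjects. The grid and the forecasts are specified in Appendices~\ref{app:grid}--\ref{app:tests}. Each forecast is obtained by a one-dimensional root search.

The $m_k$ are not required to approach $m^*$, which cannot be learned uniformly. They are chosen so that their increments are nearly uncorrelated, in the sample, with the difference between the weights $1/\hat G$ and those of any curve in the model.

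\begin{thm}\label{thm:main}
Assume (A1)--(A3) and $\|f\|_\infty\le M$. There is a universal constant $C_o$ such that, for all $n\ge1$ and $\eta>0$, with probability at least $1-4e^{-\eta}$,
\[
|\hat\mu_n(f)-\ep\psi_f|\le C_o\Big\{\beta\sqrt{\frac{\eta}{n\gamma}}+\frac M\gamma\Big(\frac{\eta+\D}{n}+\sqrt\rho\Big)\Big\}.
\]
In particular, fix the law, $f$ and $\G$, with $\rho=0$ and $\int_0^1\sqrt{\log\N(u)}\,du<\infty$. If the guesses satisfy $\beta\to0$, at any rate, then $\sqrt n\{\hat\mu_n(f)-\mu(f)\}\rightsquigarrow N(0,\sigma_f^2)$.
\end{thm}
The proof is in Appendix~\ref{app:main}. The estimator does not depend on $\eta$. Below, the value of $C_o$ may change from one statement to the next.

\section{Concentration Inequalities}\label{sec:ineq}

\subsection{Hoeffding-Type Inequality}

\begin{thm}\label{thm:hoeffding}
Assume (A1)--(A3) and $\|f\|_\infty\le M$, and take $b=0$. For all $n\ge1$ and $\eta>0$, with probability at least $1-6e^{-\eta}$,
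\[
|\hat\mu_n(f)-\mu(f)|\le C_o\Big\{\sqrt{\frac{\mu(f^2)\,\eta}{n\gamma}}+\frac M\gamma\Big(\frac{\eta+\D}{n}+\sqrt\rho\Big)\Big\}.
\]
\end{thm}
Replacing $\mu(f^2)$ by $M^2$ gives a bound with no unknown quantity.

\begin{cor}\label{cor:rates}
In Theorem~\ref{thm:hoeffding}, let $\rho=0$ and $\log\N(u)\le au^{-p}$ for $0<u\le1$. Up to a factor depending on $a$ and $p$, the ratio $\D/n$ is at most
\[
n^{-2/(2+p)}\ \ (p<2),\qquad n^{-1/2}\log(2n)\ \ (p=2),\qquad n^{-1/(2p-2)}\ \ (p>2).
\]
Thus, for fixed $M$ and $\gamma$, the error is $O_P(n^{-1/2})$ if $p<2$ and $O_P(n^{-1/(2p-2)})$ if $p>2$, uniformly over the laws allowed by (A2)--(A3). If $p>2$ and all curves in $\G$ are step functions that jump only at $K_0$ fixed times, a retuned estimator has error $O_P(n^{-1/p})$, with a constant that depends also on $K_0$.
\end{cor}
Both results are proved in Appendix~\ref{app:cor}.

\subsection{Bernstein-Type Inequality}

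With a good guess $b$, the leading term is that of Bernstein's inequality for the benchmark, including its constant.

\begin{thm}\label{thm:bernstein}
Assume (A1)--(A3) and $\|f\|_\infty\le M$. For all $n\ge1$ and $\eta>0$, with probability at least $1-6e^{-\eta}$,
\[
|\hat\mu_n(f)-\mu(f)|\le\Big(\sigma_f+\frac{C_o\beta}{\sqrt\gamma}\Big)\sqrt{\frac{2\eta}{n}}+\frac{C_oM}\gamma\Big(\frac{\eta+\D}{n}+\sqrt\rho\Big).
\]
\end{thm}
The proof is in Appendix~\ref{app:cor}.

\subsection{Lower Bounds}

Given $\G$, $\gamma$, $\rho$, $f$ and $n$, call an error $x$ \emph{unavoidable} if, for every estimator $\tilde\mu$, some law satisfying (A2)--(A3) has $P(|\tilde\mu-\mu(f)|\ge x)\ge1/4$.

\begin{thm}\label{thm:lower}
In each case below there is a function $f$, with $\|f\|_\infty\le1$, for which the assertion holds.
\begin{enumerate}
\item Let $p\ge2$, $\gamma=1/4$ and $\rho=0$. There is a model with $\log\N(u)\le3u^{-p}$ for $0<u\le1$, for which the error $n^{-1/(2p-2)}/100$ is unavoidable for every $n$.
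\item Let $0<\rho\le1$ and $\gamma=1/4$. There is a model of two curves for which the error $\sqrt\rho/40$ is unavoidable for every $n$. This remains so if $\Gamma$ is required to be adapted.
\item Let $n\ge1$, $N\ge2$, $\gamma\le1/4$ and $\rho=0$. There is a model of $N+1$ curves for which the error $\frac1{16}\min\{1,(\log N)/(n\gamma)\}$ is unavoidable.
\end{enumerate}
\end{thm}

In part~2, IPCW based on the closer of the two curves has bias $O(\rho)$. The loss arises because no amount of data reveals which curve that is. Part~3 is a one-period mixture argument of a familiar kind \citep[cf.][]{Robins09,Gu26}. It shows that the factor $1/\gamma$ multiplying $\D/n$ is needed.

The next lemma shows that Theorem~\ref{thm:hoeffding} cannot be obtained by inserting a better estimate of $\Gamma$ into the IPCW estimator.

\begin{lem}\label{lem:weights}
Let $4\log(7n)\le\log N\le n$, $\gamma=1/4$ and $\rho=0$. There is a model of $N$ curves with the following property. For any weights $w_i\in[-n,n]$ that depend on the data but not on $f$, there are a law in the model and a function with $\|f\|_\infty\le1$ for which $n^{-1}\sum_i\delta_iw_if(X_i)$ has bias at least $\frac1{16}\sqrt{(\log N)/n}$.
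\end{lem}
When $\log N$ is of order $\sqrt n$, this bias is of order $n^{-1/4}$, whereas \eqref{eq:est} has error of order $n^{-1/2}$. The lower bounds are proved in Appendix~\ref{app:lower}.

\subsection{Discussion}

Measuring entropy on curves rather than on hazards admits rough semiparametric models. Let $Z(t)\in[-1,1]^{d_Z}$ be a covariate process, and let $-\log G(t)$ be one of
\[
\int_0^{t\wedge T}e^{\vartheta^\top Z(u)}\,d\Lambda(u),\qquad
\Lambda\Big(\int_0^{t\wedge T}e^{\vartheta^\top Z(u)}\,du\Big),\qquad
\Lambda\Big(\sup_{u\le t\wedge T}\vartheta^\top Z(u)\Big).
\]
These are the Cox model, the accelerated time model, and withdrawal when a marker first crosses a private threshold. Let $\vartheta$ have at most $s$ nonzero entries and bounded $\ell_1$ norm. Let $\Lambda\ge0$ be unknown and nondecreasing, with given bounds on its size and Lipschitz constant. In the Cox model, suppose also that the coordinates of $Z$ have uniformly bounded variation.

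In each case $d(G,G')$ is at most a constant times $\|\vartheta-\vartheta'\|_1+\|\Lambda-\Lambda'\|_\infty$; for the Cox model, integrate by parts. Hence $\log\N(u)=O\{s\log(2d_Z/u)+1/u\}$. Taking $\eps=n^{-1/3}$ and $\alpha\to0$ gives $\D=O\{s\log(2nd_Z)+n^{1/3}\}$. The root-$n$ rate therefore holds whenever $s\log(2nd_Z)=O(\sqrt n)$. No smoothness of $\Lambda'$ is used, and the third model has no hazard function when $Z$ is a diffusion.

The bounds of \citet{Goldberg19} involve the probability of being at risk at $\tau$, whereas ours involve only $\gamma$. On the other hand, his cover all covariate-free censoring laws at once. That class satisfies (A1) only after a restriction, such as a bound on the hazard.

\section{Application to Empirical Risk Minimization}\label{sec:erm}

Let $\F$ be a finite set of predictors, for instance a net of a larger class. Each $h\in\F$ has a loss $\ell_h(X)\in[0,B]$. Let $h_0$ minimize $\mu(\ell_h)$, and put $\mathcal E(h)=\mu(\ell_h-\ell_{h_0})$. Since $\hat\mu_n$ is not linear, we compare predictors in pairs. With $b=0$ and $M=B$, let
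\[
\hat h\in\argmin_{h\in\F}\ \max_{h'\in\F}\ \hat\mu_n(\ell_h-\ell_{h'}).
\]

\begin{lem}\label{lem:erm}
Assume (A1)--(A3), and that $\mu\{(\ell_h-\ell_{h_0})^2\}\le v^2+\kappa B\,\mathcal E(h)$ for some $v,\kappa\ge0$ and all $h\in\F$. For $\eta>0$ put $\eta'=\eta+\log|\F|$. With probability at least $1-12e^{-\eta}$,
\[
\mathcal E(\hat h)\le C_o\Big\{v\sqrt{\frac{\eta'}{n\gamma}}+\frac B\gamma\Big(\frac{(1+\kappa)\eta'+\D}{n}+\sqrt\rho\Big)\Big\}.
\]
\end{lem}
The proof is in Appendix~\ref{app:erm}. The choice $v=B$, $\kappa=0$ is always valid, and $v=0$ is the usual Bernstein condition. If $v=\rho=0$ and $\G$ is finite, we obtain the fast rate $(\log|\F|+\log|\G|)/(n\gamma)$.

\section{Concluding Remarks}\label{sec:end}

Under positivity, a censoring model with a finite entropy integral is enough for a root-$n$ concentration inequality that holds for every law of the history. The entropy exponent $2$ cannot be raised.

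Several questions remain. Our estimator keeps a weight for each element of a net of $\G$, so its cost is exponential in the entropy. It depends on the order of the subjects, takes $\rho$ as an input, and has large constants. A practical version for the Cox model would be useful. The lower bounds concern the worst model of a given size, and particular models can be easier. At $p=2$ a logarithmic gap remains.

\appendix
\section{Proofs}

By scaling, take $M=1$. The symbol $\lesssim$ hides universal constants, and $\Delta y_k=y_k-y_{k-1}$. We omit the subject index $i$ when possible. We use the inequality of \citet{Freedman75}: if $Y_i$ are martingale differences with $|Y_i|\le a$, and $V$ is the sum of their conditional variances, then for all $v,\eta>0$,
\begin{equation}\label{eq:freedman}
P\Big(\Big|\sum_iY_i\Big|\ge\sqrt{2v\eta}+\tfrac23a\eta,\ V\le v\Big)\le2e^{-\eta}.
\end{equation}

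\subsection{The Grid}\label{app:grid}

Choose $\alpha\le\eps$ for which the braces in \eqref{eq:D} are at most $\D$. Put $\eps_j=2^{-j}\eps$, and let $J\ge0$ be the least integer with $\eps_J\le4\alpha$. For $0\le j\le J$, let $\G_j\subset\G$ be an $\eps_j$-net of size $N_j=\N(\eps_j)$. For $j\ge1$, assign to each member of $\G_j$ a parent in $\G_{j-1}$ within distance $2\eps_j$. If $J\ge1$ then $\eps_{J+1}>\alpha$. Comparing sum and integral, and using $\sqrt n\eps\le1+n\eps^2$, we get
\begin{equation}\label{eq:dudley}
\log(4N_0)+n\eps^2+\sqrt n\sum_{j=1}^J\eps_j\sqrt{\log(4N_j)}\lesssim\D .
\end{equation}

Let $t_0=0$. Let $t_k$ be the first $t>t_{k-1}$ at which $b$ jumps or $G(t)\le e^{-\alpha}G(t_{k-1})$ for some $G\in\G_J$. If there is no such $t<\tau$, set $t_k=\tau$ and $K=k$. By right-continuity these are strictly increasing stopping times, and $K$ is finite on every path by (A2). Put
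\[
\nu=\max\{k:R_k=1\},\qquad\Gamma_k=\Gamma(t_k-)=P(R_k=1\mid X),\qquad G_0=1,\quad G_k=G(t_{k-1})\ \ (G\in\G).
\]
Let $G^\circ\in\G_J$ be within $4\alpha$ of the curve in (A3). By the choice of the grid,
\begin{equation}\label{eq:close}
\max_k|\log\Gamma_k-\log G^\circ_k|\le\varrho:=\rho+5\alpha\le6 .
\end{equation}
Write $\Xi=\D+n\sqrt\rho+\eta$. Then $n\varrho^2\lesssim n\varrho\lesssim n\sqrt\varrho\lesssim\Xi$.

\subsection{A Forecasting Lemma}

A subject has a round $k$ for each $1\le k\le K$ with $R_{k-1}=1$. Rounds are ordered by subject and then by $k$. In each round a forecast $x$ is chosen from an interval $I$, and its error has the form $\xi=y-x$ with $y\in I$. There are two games.
\begin{itemize}
\item \emph{Censoring game:} $I=[0,1]$, $x=q_k$ and $\xi_k=R_k-q_k$.
\item \emph{Outcome game:} $I=[-1,1]$, $x=m_{k-1}$ and $\xi_k=R_k\Delta m_k$, where $m_K=f(X)$.
\end{itemize}
Both forecasts of round $k$ are made at time $t_{k-1}$, with $q_k$ first. A \emph{test} assigns a number $c_k(G)\in[-1,1]$ to each round and each $G\in\G$. It is determined by the information at $t_{k-1}$ and by $x$, is continuous in $x$, and satisfies
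\begin{equation}\label{eq:lip}
|c_k(G)-c_k(G')|\le8\max_{l\le k}|\log G_l-\log G'_l| .
\end{equation}
A sum without indices runs over all rounds of all subjects. An empty maximum is zero.

\begin{lem}\label{lem:forecast}
In either game, given at most four tests, there is a forecasting rule such that for every sample, each of the tests $c$, and every $G\in\G_J$,
\[
\sum c(G)\,\xi\le\frac1{32}\sum_{i=1}^n\max_{1\le k\le\nu_i}c_{ik}(G)^2+C_o\D .
\]
\end{lem}

\begin{proof}
\emph{Squared errors.} Let $0=a_0\le a_1\le\cdots$. We claim that, over the rounds of one subject,
\begin{equation}\label{eq:Q}
\sum_ka_k\xi_k^2\le\sum_kh_k(a)\,\xi_k+2a_\nu,\qquad|h_k(a)|\le2a_k .
\end{equation}
In the outcome game take $h_k(a)=-2a_km_{k-1}$. The claim follows from $(\Delta m_k)^2=\Delta(m^2)_k-2m_{k-1}\Delta m_k$ and
\[
\sum_{k\le\nu}a_k\Delta(m^2)_k=\sum_{k\le\nu}(m_\nu^2-m_{k-1}^2)\Delta a_k\le a_\nu.
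\]
In the censoring game take $h_k(a)=(1-q_k)a_{k-1}-q_k\Delta a_k$. We have the two identities
\[
\xi_k^2=(1-q_k)\xi_k+q_k(1-R_k),\qquad \xi_k^2=-q_k\xi_k+(1-q_k)R_k .
\]
Multiply the first by $a_{k-1}$ and the second by $\Delta a_k$, and add. Over the rounds, each of the two remainders sums to at most $a_\nu$.

\emph{The coarsest net.} Let $\lambda=1/512$. Consider the sequences $c=c(G)$ with $G\in\G_0$; there are at most $4N_0$. For each, put $a_k=\max_{l\le k}c_l^2$ within a subject, and $w_k=\lambda c_k+4\lambda^2h_k(a)$. Then $|w_k|\le2\lambda\sqrt{a_k}$ and $|w_k\xi_k|\le1/2$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, \eqref{eq:Q} gives
\[
\sum\log(1+w\xi)\ge\lambda\sum c\,\xi-8\lambda^2\sum_ia_{i\nu_i}.
\]
In each round, let $S^0$ be the average of the values $w$, weighted by the products of $1+w\xi$ over earlier rounds. The sum of the weights is multiplied by $1+S^0\xi$ in each round. Therefore $\sum\log(1+w\xi)\le\log(4N_0)+\sum S^0\xi$, and
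\begin{equation}\label{eq:root}
\sum c\,\xi\le\frac1{64}\sum_ia_{i\nu_i}+\frac{\log(4N_0)}\lambda+\frac1\lambda\sum S^0\xi .
\end{equation}

\emph{The finer nets.} Fix $1\le j\le J$. Consider the differences $e=c(G)-c(G')$, where $G\in\G_j$ has parent $G'$. There are at most $4N_j$, and $|e|\le16\eps_j$. Put $\lambda_j=\sqrt{\log(4N_j)/n}\,/(16\eps_j)$. Let $S^j$ be the average of the values $e$, weighted by $\exp(\lambda_j\sum_{\text{earlier}}e\,\xi)$. By Hoeffding's lemma, the logarithm of the sum of the weights grows in a round by at most $\lambda_jS^j\xi+(16\eps_j\lambda_j\xi)^2/2$. Thus
\begin{equation}\label{eq:link}
\sum e\,\xi\le\sum S^j\xi+\kappa_j\Big(n+\sum\xi^2\Big)\le\sum\{S^j+\kappa_jh(\mathbf 1)\}\xi+3n\kappa_j ,
\end{equation}
where $\kappa_j=16\eps_j\sqrt{\log(4N_j)/n}$. The last step is \eqref{eq:Q} for the sequence $\mathbf 1=(0,1,1,\dots)$.

\emph{The rule.} Put $S=S^0/\lambda+\sum_{j=1}^J\{S^j+\kappa_jh(\mathbf 1)\}$. This is a continuous function of the current forecast $x$. In the outcome game $x$ also enters the weights through the preceding error, again continuously, and it does not affect earlier values of $S$. Choose the smallest $x\in I$ with $S(x)\le0$, or the right endpoint if there is none. This choice is measurable, and $S(x)(y-x)\le0$ for all $y\in I$. Hence $\sum S\xi\le0$.

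Given $G\in\G_J$, add \eqref{eq:link} along its ancestors to \eqref{eq:root} for its ancestor $G'\in\G_0$. The terms involving forecasts add up to $\sum S\xi$. Finally, $d(G,G')\le2\eps$ gives $c(G')^2\le2c(G)^2+2(16\eps)^2$, and \eqref{eq:dudley} completes the proof.
\end{proof}

\subsection{The Tests}\label{app:tests}

\emph{Censoring game.} Let $r_0=1$ and $r_k=q_1\cdots q_k/G_k$. Let $\overline r_k$ and $\underline r_k$ be the maximum and minimum of $r_0,\dots,r_k$. We use the constant test $1$ and the test
\begin{equation}\label{eq:ctest}
c_k(G)=-\frac{r_{k-1}}{\overline r_{k-1}}\cdot\frac{v_k}{\overline r_k},\qquad v_k=2r_k-\overline r_k-\underline r_k .
\end{equation}
Since $|v_k|\le\overline r_k-\underline r_k$, we have $|c_k|\le1$. Suppose each $\log G_l$ changes by at most $z$. The ratios $r_{k-1}/\overline r_{k-1}$, $r_k/\overline r_k$ and $\underline r_k/\overline r_k$ stay in $[0,1]$ and change by a factor of at most $e^{2z}$, hence by at most $2z$. This gives \eqref{eq:lip}.

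\emph{Outcome game.} Let $\omega=\sqrt\varrho$ and $\tilde m_0=m_0$. Let $\tilde m_k$ be the point of $[m_k-\omega,m_k+\omega]$ nearest to $\tilde m_{k-1}$, so that $|\tilde m_k|\le1$. For $0\le k<K$ put
\[
e_k=m_k-b(t_k),\qquad e_k^\pm=\max(0,\pm e_0,\dots,\pm e_k),\qquad H_{k+1}=e_k^+-e_k^-,
\]
with $e^\pm_{-1}=H_0=0$. We use the four tests
\begin{equation}\label{eq:otests}
\pm\Big(\frac\gamma{G_k}-\frac\gamma{\hat G_k}\Big),\qquad-\tilde m_{k-1},\qquad-\frac{\gamma H_k}{2G_k}.
\end{equation}
Lemma~\ref{lem:forecast} now defines the estimator \eqref{eq:est} from the observed data.

For the analysis, extend the forecasts of subject $i$ to the whole grid by running the rule as if that subject were never censored. This changes no forecast that is actually used. The extended $q_{k+1}$ and $m_k$ depend only on earlier subjects and on $X_i$ up to time $t_k$. In particular, they do not depend on $C_i$. We shall also evaluate the tests at the sequence $(\Gamma_k)$, for which \eqref{eq:lip} remains valid.

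\subsection{Accuracy of the Weights}

\begin{lem}\label{lem:G}
With probability at least $1-e^{-\eta}$,
\[
\sum_{i=1}^n\max_{1\le k\le\nu_i}\Big(\frac\gamma{\hat G_{ik}}-\frac\gamma{\Gamma_{ik}}\Big)^2\lesssim\D+n\varrho+\eta .
\]
\end{lem}

\begin{proof}
Form $r_k$, $v_k$ and $c_k$ from $(\Gamma_k)$, and put $A_k=(1-\underline r_k/\overline r_k)^2$. This sequence is nondecreasing, with $A_0=0$ and $c_k^2\le A_k\le1$. The numbers $\gamma/\hat G_k$ and $\gamma/\Gamma_k$ lie in $(0,1]$, and $\hat G_k/\Gamma_k$ lies between $1$ and $r_k$. Their squared difference is therefore at most $A_k$, so it suffices to bound $\sum_iA_{i\nu_i}$.

Let $y=r-\overline r$. Since $y_l\Delta\overline r_l=0$, we have $\sum_{l\le k}y_l\Delta r_l=\sum_{l\le k}y_l\Delta y_l\ge y_k^2/2$. The same holds for $r-\underline r$. Adding the two gives
\[
\sum_{l\le k}v_l\Delta r_l\ge\tfrac14(\overline r_k-\underline r_k)^2\qquad\text{for all }k .
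\]
Put $g_k=v_k\Delta r_k/\overline r_k^{\,2}$, so that $|g_k|\le A_k$. The factors $\overline r_k^{\,-2}$ are nonincreasing and the partial sums above are nonnegative. Summation by parts yields
\begin{equation}\label{eq:gain}
\sum_{k\le\nu}g_k\ge A_\nu/4 .
\end{equation}

Let $p_k=\Gamma_k/\Gamma_{k-1}$. From $r_{k-1}(q_k-p_k)=p_k\Delta r_k$ we get
\[
c_k(p_k-q_k)=\frac{p_kv_k\Delta r_k}{\overline r_{k-1}\overline r_k}\ge p_kg_k ,
\]
because $v_k\Delta r_k\ge0$ whenever $\overline r_k>\overline r_{k-1}$. Consequently
\begin{equation}\label{eq:split}
c_k\xi_k\ge R_kg_k+Y_k,\qquad Y_k=(c_k-g_k)(R_k-p_k).
\end{equation}

Condition on $X_1,\dots,X_n$ and on all earlier rounds. In the current round, $R_k$ is Bernoulli with mean $p_k$, and $c_k$, $g_k$ and $A_k$ are fixed. Put $Q_k=(1-R_k)A_{k-1}+R_k\Delta A_k\in[0,1]$. Then
\[
EY_k=0,\qquad|Y_k|\le2,\qquad EY_k^2\le4p_k(1-p_k)A_k\le4EQ_k .
\]
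Hence $E(Y_k+Q_k/16)^2\le9EQ_k$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $E\exp\{-(Y_k+Q_k/16)/144\}\le1$. Also $\sum_kQ_k\le2A_\nu$ for each subject. Multiply over the rounds and apply Markov's inequality. Together with \eqref{eq:gain} and \eqref{eq:split}, this shows that with probability at least $1-e^{-\eta}$,
\begin{equation}\label{eq:low}
\sum c(\Gamma)\,\xi\ge\frac18\sum_iA_{i\nu_i}-144\eta .
\end{equation}

For the opposite bound, note that each subject has at most one negative error. So the constant test gives $\sum|\xi|\le\sum\xi+2n\lesssim n+\D$. By \eqref{eq:close} and \eqref{eq:lip}, $|c(\Gamma)-c(G^\circ)|\le8\varrho$. Lemma~\ref{lem:forecast} now gives
\[
\sum c(\Gamma)\,\xi\le\sum c(G^\circ)\,\xi+8\varrho\sum|\xi|\le\frac1{16}\sum_iA_{i\nu_i}+C_o(\D+n\varrho).
\]
Comparison with \eqref{eq:low} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

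\emph{Step 1: small integrands.} Suppose each subject has a sequence with $y_0=0$, $|y_k|\le\varrho$ and $\sum_k|\Delta y_k|\le4$. The sequence need not be adapted. We show that
\begin{equation}\label{eq:rough}
\sum_i\Big|\sum_{k\le\nu_i}y_{ik}\Delta m_{ik}\Big|\lesssim\sqrt\varrho\,(n+\D)\lesssim\Xi .
\end{equation}
Let $z_k=m_k-\tilde m_k$. Then $z_0=0$, $|z_k|\le\omega$, and $z_k\Delta\tilde m_k=\omega|\Delta\tilde m_k|$. Therefore
\[
(z_{k-1}+\Delta m_k)^2=(z_k+\Delta\tilde m_k)^2\ge z_k^2+2\omega|\Delta\tilde m_k| .
\]
Sum over $k\le\nu$, and use $(\Delta m_k)^2=\Delta(m^2)_k-2m_{k-1}\Delta m_k$, to get
\[
2\omega\sum_{k\le\nu}|\Delta\tilde m_k|\le1-2\sum_{k\le\nu}\tilde m_{k-1}\Delta m_k .
\]
Lemma~\ref{lem:forecast} for the test $-\tilde m_{k-1}$ gives $\omega\sum_i\sum_{k\le\nu_i}|\Delta\tilde m_{ik}|\lesssim n+\D$. Next write $m=\tilde m+z$, and sum by parts in the $z$ term:
\[
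\Big|\sum_{k\le\nu}y_k\Delta m_k\Big|\le\varrho\sum_{k\le\nu}|\Delta\tilde m_k|+\omega(4+\varrho).
\]
Since $\omega=\sqrt\varrho$, \eqref{eq:rough} follows. By \eqref{eq:close} and monotonicity, it applies to
\begin{equation}\label{eq:twoy}
y_k=\frac\gamma{\Gamma_k}-\frac\gamma{G_k^\circ}\qquad\text{and}\qquad y_k=\Big(\frac\gamma{\Gamma_k}-\frac\gamma{G_k^\circ}\Big)\frac{H_k}2 .
\end{equation}

\emph{Step 2: replacing the weights.} Let $\phi=m_0+\sum_kR_k\Delta m_k/\Gamma_k$. Use the first sequence in \eqref{eq:twoy}, and then Lemma~\ref{lem:forecast} for the first two tests in \eqref{eq:otests} at $G^\circ$. On the event of Lemma~\ref{lem:G},
\begin{equation}\label{eq:step2}
n\gamma\,|\hat\mu_n(f)-\ep\phi|\lesssim\sum_i\max_{1\le k\le\nu_i}\Big(\frac\gamma{G^\circ_{ik}}-\frac\gamma{\hat G_{ik}}\Big)^2+\Xi\lesssim\Xi .
\end{equation}

\emph{Step 3: the forecasts stay near a good guess.} Let $E_i$ denote expectation given $(X_l,C_l)_{l<i}$. Put
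\[
\bar e=\max_{k<K}|e_k|,\qquad\bar u=\gamma/\Gamma_\nu,\qquad\zeta=\sup_{t<\tau}|m^*(t)-b(t)|,\qquad V_i=E_i\bar e_i^2,
\]
and
\[
U=-\sum_{k\le\nu}\frac{\gamma H_k}{\Gamma_k}\Delta m_k-\frac{\bar e^2\bar u^2}{32}.
\]
At $G^\circ$, the square of the last test in \eqref{eq:otests} is at most $\bar e^2(\bar u^2+\varrho^2)/2$ for $k\le\nu$. Lemma~\ref{lem:forecast} and the second sequence in \eqref{eq:twoy} thus give
\begin{equation}\label{eq:Uup}
\sum_iU_i\le C_o\Xi .
\end{equation}

We now bound $E_iU_i$ from below. Summation by parts gives
\[
-\sum_{k=1}^KH_k\Delta m_k=\sum_{k=0}^{K-1}\big[e_k+\{b(t_k)-m^*(t_k)\}+\{m^*(t_k)-f(X)\}\big](\Delta e_k^+-\Delta e_k^-).
\]
The first of the three terms contributes $\sum_k(e_k^+\Delta e_k^++e_k^-\Delta e_k^-)\ge\bar e^2/2$. The second contributes at least $-2\bar e\zeta\ge-\bar e^2/4-4\zeta^2$. The third has $E_i$-mean zero, by optional sampling and bounded convergence.

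Given $X_i$, the sequence $R_k/\Gamma_k$ is a martingale with mean one, and Doob's inequality gives $E[\bar u^2\mid X_i]\le4\gamma$. Since the extended forecasts do not depend on $C_i$, it follows that
\[
E_iU_i\ge\gamma V_i/8-4\gamma\beta^2 .
\]
The sequence $\gamma H_k/\Gamma_k$, $0\le k\le\nu$, starts at zero and has variation at most $3\bar e\bar u$. Summation by parts gives $|U|\le7\bar e\bar u\le14$, and so $E_iU_i^2\le196\gamma V_i$. For $\lambda=1/3136$ we obtain
\[
E_ie^{-\lambda U_i}\le\exp(-\lambda E_iU_i+\lambda^2E_iU_i^2)\le\exp\{-\lambda\gamma(V_i/16-4\beta^2)\}.
\]
By Markov's inequality and \eqref{eq:Uup}, with probability at least $1-e^{-\eta}$,
\begin{equation}\label{eq:V}
\sum_iV_i\lesssim n\beta^2+\Xi/\gamma .
\end{equation}

\emph{Step 4: conclusion.} Put $m(t)=m_{k-1}$ on $[t_{k-1},t_k)$. Since $R_k/\Gamma_k=W(t_k-)$, summation by parts gives
\[
\phi-\psi_f=\int_{[0,\tau)}(m^*-m)\,dW .
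\]
The integrand is fixed given $X_i$ and the earlier subjects, so these variables are martingale differences. They are bounded by $4/\gamma$, as $W$ has variation at most $2/\gamma$. Because $b$ is constant on each grid interval, $|m^*-m|\le\bar e+\zeta$. The $i$th conditional variance is therefore at most $2(V_i+\beta^2)/\gamma$.

On the event \eqref{eq:V}, these variances sum to at most $C_o(n\beta^2/\gamma+\Xi/\gamma^2)$. By \eqref{eq:freedman}, outside a further event of probability $2e^{-\eta}$,
\[
n\,|\ep(\phi-\psi_f)|\lesssim\beta\sqrt{n\eta/\gamma}+\Xi/\gamma .
\]
Together with \eqref{eq:step2}, this proves the inequality.

If the entropy integral is finite, then $u^2\log\N(u)\to0$ as $u\to0$. Taking $\eps=an^{-1/4}$ and $\alpha\to0$ in \eqref{eq:D} gives $\limsup\D/\sqrt n\le a^2$ for every $a>0$. Thus $\hat\mu_n(f)-\ep\psi_f=o_P(n^{-1/2})$ when $\rho=0$ and $\beta\to0$. The central limit theorem completes the proof. \qed

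\subsection{Proofs of Theorems~\ref{thm:hoeffding} and~\ref{thm:bernstein} and Corollary~\ref{cor:rates}}\label{app:cor}

The variables $\psi_f$ are i.i.d.\ across subjects, and $|\psi_f-\mu(f)|\le6/\gamma$. Theorem~\ref{thm:bernstein} follows from Theorem~\ref{thm:main} and \eqref{eq:freedman}. When $b=0$, Doob's inequality gives $\beta^2\le4\mu(f^2)$, and then \eqref{eq:sigma} gives $\sigma_f^2\le10\mu(f^2)/\gamma$. This proves Theorem~\ref{thm:hoeffding}.

For Corollary~\ref{cor:rates}, take $\eps=n^{-1/(2+p)}$ in \eqref{eq:D}. Let $\alpha\to0$ if $p<2$, and take $\alpha=n^{-1/(p-1)}$ if $p\ge2$.

Suppose now that the curves jump only at $K_0$ fixed times, and that $b=0$. Then $K\le K_0+1$, so the left side of \eqref{eq:rough} is at most $2(K_0+1)n\varrho$. Square roots of $\alpha$ and $\rho$ entered the proof only through \eqref{eq:rough}. We may therefore replace $n\sqrt\alpha$ in \eqref{eq:D} by $(K_0+1)n\alpha$. The same $\eps$ and $\alpha=n^{-1/p}$ give the rate $n^{-1/p}$. \qed

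\subsection{Proofs of Theorem~\ref{thm:lower} and Lemma~\ref{lem:weights}}\label{app:lower}

\emph{The construction for parts 1 and 2.} Take $\tau=1$. A path consists of a baseline integer, a process $Z(t)\in\{0,1\}^{\mathbb N}$ and a process $Y(t)\in\{\pm1\}$. Fix integers $k,L\ge1$, and put $K=k^2$ and $\theta=1/(4K)$. For $j=1,\dots,K$, let $s_j=(j-1)/K$ and $s_j'=s_j+1/(2K)$. Let $Z_j\in\mathbb F_2^L$ be the first $L$ bits of $Z(s_j)$, and let $Y_j=Y(s_j')$. Define
\[
I_j=\indi{|Y_1+\dots+Y_l|<k\text{ for all }l<j},\qquad S=\sum_{j=1}^KI_jY_j,\qquad f=S/k\in[-1,1].
\]
The baseline integer specifies $k$, so a single $f$ serves for all $k$. Under the laws below, the path reveals $Z_j$ at time $s_j$ and $Y_j$ at time $s'_j$, and carries no other randomness.

For $a=(a_1,\dots,a_K)\in(\mathbb F_2^L)^K$, put $\chi_j=(-1)^{\langle a_j,Z_j\rangle}$. Censoring occurs only at the times $s_j$ and $s_j'$. The curves $G^a$ and $G^*$ have the following conditional probabilities of remaining uncensored:
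\[
\begin{array}{c|cc}
 &\text{at }s_j&\text{at }s_j'\\ \hline
G^a&(1-\theta)(1+\theta I_j\chi_j)&(1-\theta)/(1+\theta I_j\chi_j)\\
G^*&1-\theta&(1-\theta)/(1+\theta I_jY_j)
\end{array}
\]
These curves are adapted and at least $(1-\theta)^{3K}\ge1/4$.

Let $G^\infty(t)=e^{-t/2}$. The logarithms of the factors $1-\theta$ up to time $t$ sum to within $3\theta/2$ of $-t/2$. The other factors of $G^a$ cancel in pairs. Those of $G^*$ contribute at most $k\theta+K\theta^2$ in absolute value to its logarithm. Hence
\begin{equation}\label{eq:dist}
d(G^a,G^\infty)\le1/k^2,\qquad d(G^*,G^\infty)\le1/k .
\end{equation}

Under every law, $Z_j$ is uniform and independent of the past. Under $P_a$, we have $Y_j=\chi_j$ and the curve is $G^a$. Under $P_*$, the sign $Y_j$ equals $y$ with conditional probability $(1+\theta I_jy)/2$, and the curve is $G^*$.

If all $a_j$ are nonzero, the $Y_j$ are independent fair signs under $P_a$, and $\mu(f)=0$. Under $P_*$, put $\iota=\sum_jI_j$. Then $ES=\theta E\iota$ and $ES^2\le(1+2k\theta)E\iota\le\frac32E\iota$. Since $S^2+\iota\ge K$ on every path, $E\iota\ge2K/5$. Thus $\mu(f)\ge1/(10k)$ under $P_*$.

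Now draw $a$ uniformly, and sample $n$ subjects from $P_a$. Except with probability at most $K(2^n-1)2^{-L}$, the vectors $Z_{1j},\dots,Z_{nj}$ are linearly independent for every $j$. Given such vectors, all the $\chi_{ij}$ are independent fair signs.

Consider the experiment in which the $\chi_{ij}$ are exactly independent fair signs, independent of the $Z_{ij}$. A subject who reaches $s_j$ is censored there with probability $\theta$. The subject continues and shows $Y_j=y$ with probability $(1-\theta)(1+\theta I_jy)/2$, and then passes $s_j'$ with probability $(1-\theta)/(1+\theta I_jy)$. These are the probabilities under $P_*$. So the observed sample has a law within total variation $K(2^n-1)2^{-L}$ of its law under $P_*$.

Some $a_j$ vanishes with probability at most $K2^{-L}$. For any estimator $\tilde\mu$, there is therefore an $a$ with all $a_j\ne0$ such that
\[
P_a\{\tilde\mu\ge1/(20k)\}+P_*\{\tilde\mu<1/(20k)\}\ge1-K2^{n-L}.
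\]
Whenever these laws are admissible and $K2^{n-L}\le1/2$, the error $1/(20k)$ is unavoidable.

\emph{Part 1.} Let $\G$ consist of $G^\infty$ and of all $G^a$ and $G^*$, for all $k\ge1$, with $L=\lceil K^{p-1}\rceil$. By \eqref{eq:dist} and $KL\le2K^p$,
\[
\N(u)\le1+u^{-1}+u^{-1/2}4^{u^{-p}}\le\exp(3u^{-p}),\qquad0<u\le1 .
\]
Given $n$, take the least $k$ with $K^{p-1}\ge2n+4$. Then $L-n\ge K/2+2$, so $K2^{n-L}\le1/2$. Also $k\le2(6n)^{1/(2p-2)}\le5n^{1/(2p-2)}$, which proves part~1.

\emph{Part 2.} Take $k=\lceil\rho^{-1/2}\rceil\le2/\sqrt\rho$ and $\G=\{G^\infty,G^*\}$. This model does not depend on $L$. By \eqref{eq:dist}, every $P_a$ satisfies (A3) for every $L$. It remains to take $L$ large.

\emph{Part 3.} Let $Z\in\{\pm1\}^N$ be seen at time $0$, let $f=Y\in\{\pm1\}$ be seen at time $\tau$, and let $C\in\{0,\infty\}$. Under $P_0$, the variables $Z$, $Y$ and $\delta$ are independent, the first two are uniform, and $P_0(\delta=1)=\pi=2\gamma$. For $0<\theta\le1/2$ and $1\le j\le N$, let the observation have density $1+\delta\theta Z_j(1+Y)$ with respect to $P_0$. This law $P_j$ arises when $Z$ has density $1+\pi\theta Z_j$ and
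\[
G^j=\frac{\pi(1+\theta Z_j)}{1+\pi\theta Z_j}\ge\gamma,\qquad E[Y\mid Z]=\frac{\theta Z_j}{1+\theta Z_j}.
\]
We have $\mu(f)=0$ under $P_0$, and $\mu(f)=-(1-\pi)\theta^2/(1-\theta^2)\le-\theta^2/2$ under $P_j$. The $\chi^2$-divergence of $N^{-1}\sum_jP_j^n$ from $P_0^n$ is $\{(1+2\pi\theta^2)^n-1\}/N$. For $\theta^2=\frac14\min\{1,(\log N)/(n\gamma)\}$ it is at most one, so the total variation distance is at most $1/2$. The error $\theta^2/4$ is therefore unavoidable. \qed

\emph{Proof of Lemma~\ref{lem:weights}.} In the last construction delete $Y$, and take $\pi=1/2$ and $\theta^2=(\log N)/(4n)$. Let $f_j=(Z_j-\theta)/2$, so that $\mu(f_j)=-\theta/4$ under $P_j$. The likelihood ratio is $L_j=\prod_i(1+\delta_i\theta Z_{ij})$. Under $P_0$, given the $\delta$'s, the variables $L_j\delta_if_j(X_i)$, $j=1,\dots,N$, are independent. They have mean zero and second moment at most $e^{n\theta^2}=N^{1/4}$. By the Cauchy--Schwarz inequality,
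\[
\Big|\frac1N\sum_jE_{P_j}[\delta_iw_if_j(X_i)]\Big|\le n\,E_{P_0}\Big|\frac1N\sum_jL_j\delta_if_j(X_i)\Big|\le nN^{-3/8}\le\frac\theta8 ,
\]
where the last step uses $N\ge(7n)^4$. Averaging over $i$ shows that the bias is at least $\theta/8$ for some $j$. \qed

\subsection{Proof of Lemma~\ref{lem:erm}}\label{app:erm}

Apply Theorem~\ref{thm:hoeffding} at level $\eta'$ to the functions $\pm(\ell_h-\ell_{h_0})$, and use the variance condition and $2\sqrt{yz}\le y+z$. With probability at least $1-12e^{-\eta}$, for every $h$, both estimates have error at most $\mathcal E(h)/2+x$. Here $x$ is a universal multiple of the braces in the lemma. On this event $\max_{h'}\hat\mu_n(\ell_{h_0}-\ell_{h'})\le x$. By the definition of $\hat h$,
\[
\mathcal E(\hat h)/2-x\le\hat\mu_n(\ell_{\hat h}-\ell_{h_0})\le x .
\]
Hence $\mathcal E(\hat h)\le4x$. \qed

\end{document}
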